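# The Order of Controllers That Are Both Min-Max and Deterministically Optimal in Networks with Unknown Demand

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider bufferless networks with polytopic constraints and a continuously differentiable convex cost of the long-run average flow. A strategy may offer two guarantees: the min-max cost on every demand, and the cost of perfect foresight on every demand that has a limiting distribution. We ask how many state variables a controller with Lipschitz dynamics and a clock needs in order to offer both. The first guarantee alone is known to need none. We prove that the second alone can be met, to any positive tolerance, with one. Together they can require one for each arc. Let $d$ be the largest dimension swept by a minimum-cost flow as the demand varies, and assume that some extreme demand can be served in more than one way. For each $1\le r\le d$ there is a cost, nonlinear in $r$ directions, for which the least order is exactly $r$, even if a small error is tolerated. Order $d+1$ suffices for every cost and every positive tolerance. For deterministic finite-state controllers in discrete time, the worst costs that are nonlinear in $r$ directions require $t^{\min(r,d)}$ states at time $t$, up to an arbitrarily slowly growing factor.

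## I. INTRODUCTION

Bauso, Blanchini and Pesenti [1], continuing their work on average-flow constraints [2], study a network that must balance an unknown demand at every instant and pays a convex function of its long-run average flow. They give two strategies. A memoryless one is *min-max optimal*, and its guarantee survives when the averages do not converge [1, Remark 4]. A gradient-based one is *deterministically optimal*: when averages exist, it does as well as if the demand were known in advance. It keeps one integrator for each arc.

An example in [1] shows that memory helps, but does not say how much is needed. In this paper we ask whether all those integrators are necessary, and what they are for.

It turns out that they are needed for keeping the two guarantees *at the same time*. We call a strategy that does so *doubly optimal*. For bufferless networks and continuously differentiable convex costs, we prove the following.

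- Deterministic optimality alone is attainable, to any positive tolerance, with a single integrator (Theorem 4).
- If the cost is nonlinear in $r$ directions, order $r$ suffices for double optimality (Theorem 1). Suppose that some extreme demand has more than one feasible flow. Then, for each $r$ up to a network invariant $d$, there is such a cost for which no lower order suffices, even approximately (Theorem 2).
- Order $d+1$ suffices for double optimality, for every cost and every positive tolerance (Theorem 3).
- Under the same assumption as in Theorem 2, deterministic finite-state strategies in discrete time need $\min(r,d)\log_2t$ bits in the worst case, to leading order, and this is enough (Theorem 5).

When the constraints are arc capacities and the demand set is full-dimensional, $d$ is the largest number of arcs whose minimum-cost flow changes with the demand. If this is all the arcs, the order of the strategy in [1] cannot be reduced in general.

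Gradient strategies are also standard in scheduling [3]. Combined guarantees for benign and adversarial inputs are studied in approachability [4] and online allocation [5], without minimizing the state. Lehrer and Solan [6] show that bounded memory suffices for approximate worst-case approachability. Lower bounds are known when the state must *reproduce* a statistic of the input: see [7] for continuous realizations, and [8], [9] for finite-state counting. Our controller need not reproduce anything, and Theorem 4 shows that it can be nearly optimal with a scalar state. We know of no earlier lower bound on the order needed for the combined guarantee.

Several tools are borrowed. The use of Borsuk's theorem against continuous encodings is classical [10], and its finite-state substitute here is Wang's counting bound [8]. Searching along a dense curve of controllers is an idea of Mårtensson [11]. The main new step is Lemma 3, which turns indistinguishable demands into a conflict between the two guarantees.

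Section II states the problem. Section III contains the main theorem. Section IV treats costs of large rank, Section V deterministic optimality alone, and Section VI finite-state strategies.

## II. PROBLEM DESCRIPTION

Let $\mathcal U\subset\mathbb R^m$ and $\mathcal W\subset\mathbb R^n$ be polytopes, and let $B$ have full row rank, with $\mathcal W\subseteq B\mathcal U$. A *demand* is a measurable function $w:[0,\infty)\to\mathcal W$. The flow must satisfy

$$u(t)\in F(w(t)),\qquad F(w)=\{u\in\mathcal U: Bu=w\}.$$

Write $\bar u(t)=\frac1t\int_0^tu$. Norms are Euclidean unless indicated.

Throughout, the cost $\Psi:\mathbb R^m\to\mathbb R$ is convex and continuously differentiable. Dependence on the average demand is included, since $\bar w=B\bar u$. The cost has *rank at most $r$* if

$$\Psi(u)=\psi(Pu)+c^Tu,\qquad P\in\mathbb R^{r\times m},$$

with $\psi$ convex and continuously differentiable. One may think of $r$ long-term contracts together with linear prices. Every cost has rank at most $m$.

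The min-max cost is

$$\Psi_S=\max_{w\in\mathcal W}\ \min_{u\in F(w)}\Psi(u).$$

By [1, Theorem 1], there is a piecewise-affine rule $\Phi_0(w)\in F(w)$ with $\Psi(\Phi_0(w))\le\Psi_S$ for all $w$. By convexity, it gives $\Psi(\bar u(t))\le\Psi_S$ on every demand.

**Definition 1:** A *strategy of order $\ell$* is a system

$$\dot\xi=f(t,\xi,w),\qquad u=g(t,\xi,w)\in F(w),\qquad \xi(0)=\xi_0\in\mathbb R^\ell .$$

Here $f$ and $g$ are Borel. On bounded time intervals, $f(t,0,w)$ is bounded and $f$ is Lipschitz in $\xi$, uniformly in $(t,w)$.

The clock is free, and the output may be discontinuous. The regularity of $f$ prevents packing several variables into the digits of one.

### A. Minimum-cost rules and double optimality

The next lemma is standard parametric linear programming; compare the fiber polytopes of [12].

**Lemma 1:** There are finitely many continuous rules $\Phi_1,\dots,\Phi_N$, with $\Phi_i(w)\in F(w)$, such that:

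1. each $\Phi_i$ has a price vector $c$ for which $\Phi_i(w)$ is the unique minimizer of $c^Tu$ on $F(w)$, for all $w$;
2. for every $c$, some $\Phi_i$ minimizes $c^Tu$ on $F(w)$ for all $w$.

*Proof:* Every edge of every $F(w)$ is parallel to a line obtained by intersecting $\ker B$ with the direction space of a face of $\mathcal U$. There are finitely many such lines. If $c$ is orthogonal to none of them, the minimizer is unique and depends only on $w$ and on the signs of $c$ along these lines. This gives finitely many rules. They are continuous because $F$ is continuous in the Hausdorff metric [13]. Any other $c$ is a limit of such vectors with a common sign pattern. ∎

The invariant announced above is

$$d=\max_{1\le i\le N}\ \dim\operatorname{aff}\Phi_i(\mathcal W)\le m.$$

**Remark 1:** Suppose that $\mathcal U$ is a box and that $\mathcal U$ and $\mathcal W$ have nonempty interior. Then $\dim\operatorname{aff}\Phi_i(\mathcal W)$ is the number of nonconstant components of $\Phi_i$. Indeed, for interior $w$ outside finitely many hyperplanes, exactly $n$ components lie strictly between their bounds. Near such a $w$, these components move in all $n$ directions and the others are fixed. A component that is never among these $n$ equals one of its bounds on a dense set, so it is constant by continuity.

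In [1], all averages under consideration are assumed to exist. We formalize this as follows. A demand is *regular*, with distribution $\mu$, if $\frac1t\int_0^t\phi(w)\to\int\phi\,d\mu$ for every continuous $\phi$. Put

$$z(\mu)=\Big(\int\Phi_i\,d\mu\Big)_{i=1}^N,\qquad \varphi(z)=\min_\alpha\Psi\Big(\sum_i\alpha_iz_i\Big),\qquad \Psi_D(\mu)=\varphi(z(\mu)),$$

where $\alpha$ ranges over probability vectors. The set $Z$ of all vectors $z(\mu)$ is compact and convex, and $\varphi$ is Lipschitz on it.

On a regular demand, Lemma 1(2) and separation show that every limit point of $\bar u(t)$ lies in $\operatorname{conv}\{z_i(\mu)\}$, for any feasible flow. Mixtures of the rules attain all points of this set. Thus $\Psi_D(\mu)$ is the optimal cost with perfect foresight. By the same separation argument, the set contains $\int\Phi_0\,d\mu$. Hence

$$\varphi(z)\le\Psi_S\quad\text{for all }z\in Z. \tag{1}$$

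**Definition 2:** Let $\gamma\ge0$. A strategy is *deterministically $\gamma$-optimal* if

$$\limsup_{t\to\infty}\Psi(\bar u(t))\le\Psi_D(\mu)+\gamma\quad\text{on every regular demand}, \tag{2}$$

where $\mu$ is the distribution of the demand. It is *doubly $\gamma$-optimal* if also

$$\limsup_{t\to\infty}\Psi(\bar u(t))\le\Psi_S+\gamma\quad\text{on every demand}. \tag{3}$$

We omit $\gamma$ when it is zero.

On regular demands, (2) implies the bound in (3), as noted in [1, Remark 1]. Condition (3) protects the manager who cannot be sure that the demand is regular.

**Problem 1:** Determine the least order of a doubly optimal, or doubly $\gamma$-optimal, strategy.

The following assumption is needed only for the lower bounds.

**Assumption 1:** For some vertex $w^{(1)}$ of $\mathcal W$, the set $F(w^{(1)})$ has more than one point.

It holds whenever $m>n$, $\mathcal U$ has nonempty interior and $\mathcal W\subset\operatorname{int}B\mathcal U$.

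### B. A motivating example

**Example 1:** One node is fed by $m\ge3$ parallel arcs, with

$$u\in[0,1]^m,\qquad \sum_iu_i=w\in[\tfrac12,m-\tfrac12].$$

The minimum-cost rules fill the arcs in a fixed order, so $d=m$. Suppose that the long-run load should vary evenly from one arc to the next, and that arc $i$ has a small price proportional to $i$:

$$\Psi(u)=\sum_{i=2}^{m-1}(u_{i-1}-2u_i+u_{i+1})^2+\varepsilon\sum_{i=1}^m i\,u_i. \tag{4}$$

The demand is a scalar and the cost is quadratic. Nevertheless, we will see that for small $\varepsilon>0$ the least order of a doubly optimal strategy is $m-2$.

## III. THE MINIMAL ORDER

### A. A gradient-based strategy of order r

We begin with a version of the gradient argument of [1, Theorem 4] and [3]. It tolerates vanishing errors and does not presuppose that $\bar u$ converges.

**Lemma 2:** Put $G(t)=\nabla\Psi(\bar u(t))$. A strategy is doubly optimal if, on every demand,

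$$G(t)^Tu(t)\le\min_{v\in F(w(t))}G(t)^Tv+o(1)\qquad(t\to\infty).$$

*Proof:* For any $v(t)\in F(w(t))$ and any point $p$, convexity gives, almost everywhere,

$$\frac d{dt}\big[t\Psi(\bar u)\big]=\Psi(\bar u)+G^T(u-\bar u)\le\Psi(p)+G^T(v-p)+o(1). \tag{5}$$

Taking $v=p=\Phi_0(w(t))$ and integrating proves (3).

On a regular demand, let $\alpha$ attain $\Psi_D(\mu)$. Take $v(t)=\sum_i\alpha_i\Phi_i(w(t))$ and $p=\sum_i\alpha_iz_i(\mu)$. Since $|\dot{\bar u}|\le\operatorname{diam}(\mathcal U)/t$, the functions $\tau\mapsto G(T\tau)$ are uniformly bounded and equicontinuous on each interval $[\tau_0,1]$ with $\tau_0>0$. The integral of $v(T\tau)-p$ over any fixed interval tends to zero as $T\to\infty$. Approximation by step functions therefore gives $\frac1T\int_0^TG^T(v-p)\to0$. Integrating (5) proves (2). ∎

**Theorem 1:** Every cost of rank at most $r$ has a doubly optimal strategy of order $r$.

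*Proof:* For $t\in[k,k+1)$, let $G_t$ be a fixed bounded Lipschitz map within $1/(k+1)$ of $\nabla\psi$ on the ball of radius $k$. Set $\xi(0)=0$ and

$$\dot\xi=Pu,\qquad \lambda=c+P^TG_t\Big(\frac{\xi}{1+t}\Big),\qquad u=\arg\min_{v\in F(w)}\Big\{\lambda^Tv+\frac{|v|^2}{2(1+t)}\Big\}.$$

The flow is the projection of $-(1+t)\lambda$ onto $F(w)$. Projections are nonexpansive, so Definition 1 is satisfied. Since $\xi/(1+t)=P\bar u+o(1)$, we have $\lambda=\nabla\Psi(\bar u)+o(1)$, and Lemma 2 applies. ∎

### B. Demands that the controller cannot tell apart

Consider demand values $a_0,\dots,a_r\in\mathcal W$, a vector $c$, a matrix $P\in\mathbb R^{r\times m}$, a compact convex set $C\subset\mathbb R^r$, and a probability vector $\mu=(\mu_0,\dots,\mu_r)$ with positive entries. We identify $\mu$ with a distribution on the $a_i$ and require the following.

- **(C1)** The function $c^Tu$ has a unique minimizer $v_i$ on $F(a_i)$, and $Pv_0,\dots,Pv_r$ are affinely independent.
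- **(C2)** The set $C$ meets $PF(w)$ for every $w\in\mathcal W$.
- **(C3)** For $p=\sum_i\mu_iv_i$, the point $Pp$ is an extreme point of $C$.

With these data we associate the convex, continuously differentiable cost

$$\Psi_\varepsilon(u)=\operatorname{dist}(Pu,C)^2+\varepsilon c^Tu. \tag{6}$$

Its first term penalizes the breach of a contract $P\bar u\in C$. By (C2), the contract can always be honored. By (C3), the cheapest flows honor it under the distribution $\mu$, but with no margin.

**Definition 3:** A strategy has a *$\delta$-chain* if there are times $0=t_0<t_1<\cdots$, with $t_k\to\infty$ and $t_{k+1}/t_k\to1$, and two demand pieces $w_k^\pm:[t_k,t_{k+1})\to\{a_0,\dots,a_r\}$ for each $k$, such that:

1. the state at each $t_k$ is the same whichever pieces are concatenated;
2. the fractions of time that $w_k^\pm$ spends at the $a_i$ are $\mu\pm\Delta_k+o(1)$, where $|\Delta_k|\le1$ and the entries of $\Delta_k$ sum to zero;
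3. with $L_k=t_{k+1}-t_k$, we have $\limsup_k t_k^{-1}\sum_{j<k}L_j|\Delta_j|\ge\delta$.

The next proof distributes all the pieces between two regular demands. On these, the controller must buy the cheapest flows. Recombining the same pieces then makes it breach the contract.

**Lemma 3:** Assume (C1)–(C3) and fix $\delta>0$. For every sufficiently small $\varepsilon>0$ there is $\gamma>0$ such that no strategy with a $\delta$-chain is doubly $\gamma$-optimal for $\Psi_\varepsilon$.

*Proof:* We first fix the constants. Rescale $c$ so that $|c^Tu|\le1$ on $\mathcal U$. By (C2) and (C3),

$$\Psi_S\le\varepsilon,\qquad \Psi_D(\mu)\le\varepsilon c^Tp. \tag{7}$$

Let $V$ be the matrix with columns $v_i$. By (C1), there is $\beta>0$ with $\|PV\Delta\|_1\ge\beta|\Delta|$ whenever the entries of $\Delta$ sum to zero. There is also $H>0$ with

$$|P(u-v_i)|\le H\,c^T(u-v_i)\quad\text{for all }i\text{ and all }u\in F(a_i). \tag{8}$$

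Indeed, uniqueness of the minimizers gives (8) at the finitely many vertices, and convexity extends it. Finally, put

$$\kappa=\inf_{|y|\ge\beta\delta/(2r)}\ \max_\pm\ \operatorname{dist}(Pp\pm y,C).$$

The maximum is continuous in $y$ and tends to infinity with $|y|$. By (C3) it vanishes only at $y=0$. Hence $\kappa>0$. Take

$$0<\varepsilon\le\kappa^2/16,\qquad \gamma=\varepsilon\min\{1,\kappa/(4H)\},$$

and suppose that a doubly $\gamma$-optimal strategy has a $\delta$-chain.

*Step 1: the flow is nearly cheapest on all pieces together.* By property 1, the flow on block $k$ depends only on the piece used in that block. Let

$$e_k^\pm=\int_{t_k}^{t_{k+1}}c^T(u(t)-v(t))\,dt\ge0$$

be its excess price under $w_k^\pm$, where $v(t)=v_i$ when the demand is $a_i$.

Choose signs $\sigma_k$ successively so that $\sigma_k\Delta_k$ has nonpositive inner product with $\sum_{j<k}\sigma_jL_j\Delta_j$. Then

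$$\Big|\sum_{j<k}\sigma_jL_j\Delta_j\Big|^2\le\sum_{j<k}L_j^2=o(t_k^2).$$

By property 2, the demands with signs $\sigma$ and $-\sigma$ are both regular, with distribution $\mu$. On each of them, (2), (6) and (7) give $c^T(\bar u(t_k)-p)\le\gamma/\varepsilon+o(1)$, while the average of $v(t)$ tends to $p$. Every piece belongs to one of these two demands. Adding the two bounds yields

$$\frac1{t_k}\sum_{j<k}(e_j^++e_j^-)\le\frac{2\gamma}\varepsilon+o(1). \tag{9}$$

*Step 2: another arrangement violates the min-max bound.* For an arbitrary sign sequence $\sigma'$, put

$$Y_k=\frac1{t_k}\sum_{j<k}\sigma'_jL_jPV\Delta_j.$$

By (8), (9) and property 2, the demands with signs $\pm\sigma'$ produce averages satisfying

$$\big|P\bar u(t_k)-(Pp\pm Y_k)\big|\le\kappa/2+o(1). \tag{10}$$

By property 3, some coordinate $l$ satisfies

$$\limsup_k\frac1{t_k}\sum_{j<k}L_j\,|(PV\Delta_j)_l|\ge\frac{\beta\delta}r.$$

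Let $\sigma'_j$ be the sign of $(PV\Delta_j)_l$, chosen arbitrarily when this number is zero. Then $|Y_k|\ge\beta\delta/(2r)$ infinitely often. By (10) and the definition of $\kappa$, one of the two demands $\pm\sigma'$ has

$$\limsup_k\operatorname{dist}(P\bar u(t_k),C)\ge\kappa/2.$$

On this demand,

$$\limsup_{t\to\infty}\Psi_\varepsilon(\bar u(t))\ge\kappa^2/4-\varepsilon\ge3\varepsilon>\Psi_S+\gamma,$$

which contradicts (3). ∎

### C. Main theorem

**Theorem 2:** Let Assumption 1 hold, and let $1\le r\le d$. Then there are data satisfying (C1)–(C3). For any such data and every sufficiently small $\varepsilon>0$, there is $\gamma>0$ such that no strategy of order less than $r$ is doubly $\gamma$-optimal for $\Psi_\varepsilon$. In particular, the least order of a doubly optimal strategy for this cost is exactly $r$.

*Proof:* *Existence of the data.* Take a rule $\Phi$ from Lemma 1 whose image has affine dimension $d$, and let $c$ be its price vector. Put $a_0=w^{(1)}$, and choose $a_1,\dots,a_r$ so that the points $v_i=\Phi(a_i)$ are affinely independent.

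For each vertex $w^{(k)}$ of $\mathcal W$ choose $q_k\in F(w^{(k)})$. By Assumption 1 we can arrange that $q_1\ne v_0$. The set $Q=\operatorname{conv}\{q_k\}$ meets every $F(w)$. Since $w^{(1)}$ is a vertex, $Q\cap F(w^{(1)})=\{q_1\}$, and therefore $v_0\notin Q$. Choose a positive $\mu$ with $\mu_0$ so close to one that $p\notin Q$.

By strict separation, the matrices $P\in\mathbb R^{r\times m}$ with $Pp\notin PQ$ form a nonempty open set. Those for which the $Pv_i$ are affinely independent form a dense set. Choose $P$ in both, and put $C=\operatorname{conv}(PQ\cup\{Pp\})$. Then (C1)–(C3) hold.

*Existence of a chain.* Consider any data satisfying (C1)–(C3) and a strategy of order $\ell\le r-1$. Put $\delta=\min_i\mu_i$ and $t_k=k$. The set

$$\Sigma=\Big\{\Delta\in\mathbb R^{r+1}:\ \sum_i\Delta_i=0,\ |\Delta|=\delta\Big\}$$

is a sphere of dimension $r-1$.

Suppose that the pieces before time $k$ have been chosen, so that $\xi(k)$ is fixed. For $\Delta\in\Sigma$, apply $a_0,\dots,a_r$ in this order, with durations given by the entries of $\mu+\Delta$. By Gronwall's inequality, the resulting state $\xi(k+1)$ is continuous in $\Delta$.

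The Borsuk–Ulam theorem [14] states that a continuous map from an $(r-1)$-sphere to $\mathbb R^{r-1}$ identifies two antipodal points. Hence some pair $\pm\Delta_k\in\Sigma$ gives the same state. Use these two inputs as $w_k^\pm$. This constructs a $\delta$-chain, with $\delta$ independent of the strategy.

Lemma 3 now gives the lower bound, and Theorem 1 gives a strategy of order $r$. ∎

**Remark 2:** The lower bound uses the Lipschitz condition only to ensure that trajectories are well defined and depend continuously on the switching times of a step demand. It applies to discontinuous dynamics too, whenever they have these properties.

**Example 1 (continued):** Let $P$ be the second-difference matrix, and take $r=m-2$, $C=\{0\}$ and $c_i=i$. Let $\mu$ be uniform on the demands $1,\dots,m-1$. The unique cheapest flow for demand $a$ fills the first $a$ arcs.

A linear combination $u$ of these flows, with coefficients $\theta_a$, has $u_a-u_{a+1}=\theta_a$. If $Pu=0$ and $\sum_a\theta_a=0$, then the $\theta_a$ are equal and hence zero. This proves (C1). Splitting the demand equally proves (C2). Finally, $p_i=(m-i)/(m-1)$, so $Pp=0$ and (C3) holds. For small $\varepsilon>0$, the cost (4) therefore requires exactly $m-2$ integrators.

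## IV. THE CASE OF COSTS OF LARGE RANK

Theorem 2 stops at $r=d$. We now show that, at positive tolerance, the required order grows by at most one beyond this point.

In this section and the next, we fix a small $\eta>0$ and divide time into *epochs* $[(1+\eta)^k,(1+\eta)^{k+1})$. Each epoch is parametrized by a normalized time $\tau\in[0,1)$. Before time 1, the state is frozen and the flow is $\Phi_0(w)$. Constants in $O(\cdot)$ depend only on the network and the cost. We use two facts.

- **(E1)** If the average flow over each late epoch has cost at most $J$, then $\limsup\Psi(\bar u(t))\le J+O(\eta)$. This follows from convexity, since an unfinished epoch has weight at most $\eta$.
- **(E2)** On a regular demand, the average of a continuous $\phi(w)$ over a fixed interval of normalized time tends to $\int\phi\,d\mu$ as $k\to\infty$.

**Theorem 3:** For every cost and every $\gamma>0$, there is a doubly $\gamma$-optimal strategy of order $d+1$.

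*Proof:* The state is $(s,y)\in\mathbb R\times\mathbb R^d$, initially zero. The scalar $s$ selects a guess for $z(\mu)$. The rules $\Phi_i$ are played one at a time, and $y$ checks the guess for the rule being played.

*Parameters.* Let $E_i\in\mathbb R^{d\times m}$ be isometric on the direction space of $\operatorname{aff}\Phi_i(\mathcal W)$. Choose a Lipschitz curve $\zeta:\mathbb R\to Z$, constant on $s\le0$ and on $s\ge1$, such that $\zeta([0,\frac12])$ is $\eta$-dense in $Z$.

Choose Lipschitz probability vectors $\alpha(s)$ with $\alpha_i(s)\ge\eta/N$ and

$$\Psi\Big(\sum_i\alpha_i(s)\zeta_i(s)\Big)\le\varphi(\zeta(s))+O(\eta). \tag{11}$$

To obtain them, note that the minimizer of $\Psi(\sum_i\alpha_i\zeta_i(s))+\eta|\alpha|^2$ is continuous in $s$. Mix it with the uniform vector, giving the latter weight $\eta$, and interpolate linearly on a fine grid.

Divide $[0,1)$ into consecutive half-open intervals $I_i(s)$ of lengths $\alpha_i(s)$. Fix an integer $M\ge10N/\eta$. Choose $\omega\in(0,\frac12)$ so small that changing $s$ by at most $M\omega$ moves $\zeta(s)$ by at most $\eta$, and each interval endpoint by at most $1/M$. Fix an integer $R\ge(2/\omega+1)/\eta$.

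*The strategy.* During the first fraction $\eta$ of each epoch, use $\Phi_0$ and apply $ds/d\tau=-K(s+1)$ to bring $s$ into $[-1,0]$. Divide the remainder into $R$ rounds, each consisting of $M$ equal slots.

In slot $l\in\{0,\dots,M-1\}$ of a round, use $\Phi_i$ if $l/M\in I_i(s)$ and $s\le1$. Use $\Phi_0$ if $s>1$. Put

$$\chi_i(s)=\min\{1,\ M\operatorname{dist}(l/M,\mathbb R\setminus I_i(s))\}.$$

The slot has three phases, of relative lengths $\eta$, $1-2\eta$ and $\eta$. With each phase rescaled to unit duration, the dynamics are

1. *reset:* $y'=-Ky$, which brings $|y|$ below $\eta$;
2. *measurement:* $y'=\sum_i\chi_i(s)E_i\big(\Phi_i(w)-\zeta_i(s)\big)$;
3. *update:* $s'=\omega\,\theta(|y|)$.

The other variable is held fixed in each phase. The function $\theta$ is Lipschitz with values in $[0,1]$, vanishes on $[0,4\eta]$, and equals one on $[5\eta,\infty)$. Since $s\in[-1,RM\omega]$ and $|y|\le\eta+\operatorname{diam}\mathcal U$, one sufficiently large $K$ performs all the resets. Definition 1 is satisfied.

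*Proof of the min-max bound.* Call a round *safe* if $s>1$ throughout. Call it *quiet* if $s\le1$ throughout and every measurement ends with $|y|<5\eta$. Any other round either contains the crossing of $s=1$, or advances $s$ by at least $\omega$ within $[-1,1]$. An epoch contains at most $2/\omega+1\le\eta R$ such rounds.

Consider a quiet round starting at $s_0$. Suppose that $l/M\in I_i(s_0)$ is at distance at least $2/M$ from the endpoints. Then $\Phi_i$ is played and $\chi_i=1$ throughout slot $l$, so

$$\text{the average of }\Phi_i(w)\text{ over the slot is }\zeta_i(s_0)+O(\eta). \tag{12}$$

For each $i$ there are $M\alpha_i(s_0)+O(1)$ such slots, and at least one. The average flow of the round is therefore $\sum_i\alpha_i(s_0)\zeta_i(s_0)+O(\eta)$. By (11) and (1), its cost is at most

$$\varphi(\zeta(s_0))+O(\eta)\le\Psi_S+O(\eta). \tag{13}$$

The average flow of a safe round costs at most $\Psi_S$. Convexity and (E1) give (3) with error $O(\eta)$.

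*Proof of the deterministic bound.* Let the demand be regular. By (E2), in all late epochs, the average of each $\Phi_i(w)$ over each measurement phase is within $\eta$ of $z_i(\mu)$. Choose $s^*\in[0,\frac12]$ with $|\zeta(s^*)-z(\mu)|\le\eta$.

If a slot starts with $s\in[s^*,s^*+\omega]$, its measurement ends with $|y|\le4\eta$, and $s$ does not move. Since $s$ starts the rounds at or below zero and advances by at most $\omega$ per slot, it never exceeds $s^*+\omega<1$. Thus there are no safe rounds.

In a quiet round, (12) gives $\zeta(s_0)=z(\mu)+O(\eta)$. The left side of (13) is then $\Psi_D(\mu)+O(\eta)$. Convexity and (E1) give (2) with error $O(\eta)$. It remains to take $\eta$ small. ∎

## V. DETERMINISTIC OPTIMALITY WITH ONE INTEGRATOR

If (3) is dropped, the size of the network no longer matters. The strategy below filters the value of a dual function, and reads the whole price vector from the output of this scalar filter.

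**Theorem 4:** For every cost and every $\gamma>0$, there is a deterministically $\gamma$-optimal strategy of order one.

*Proof:* Let $D>0$ bound $|u|$ on $\mathcal U$. For $\rho>0$ define

$$\Gamma(\lambda,w)=\min_{p\in\mathcal U}\{\Psi(p)-\lambda^Tp\}+\min_{v\in F(w)}\Big\{\lambda^Tv+\frac\rho2|v|^2\Big\},$$

and let $v_\lambda(w)$ be the second minimizer. Both $\Gamma$ and $v_\lambda(w)$ are jointly continuous, and $\Gamma$ is $2D$-Lipschitz in $\lambda$. Write $\Gamma_\mu(\lambda)=\int\Gamma(\lambda,w)\,d\mu$.

*Duality.* Among measurable rules $\Phi(w)\in F(w)$, the functional

$$\Psi\Big(\int\Phi\,d\mu\Big)+\frac\rho2\int|\Phi|^2d\mu$$

has a minimizer $\Phi^*$, by strong convexity in $L^2(\mu)$. Let $J^*$ be the minimum, $p^*=\int\Phi^*d\mu$ and $\lambda^*=\nabla\Psi(p^*)$. Then

$$\Psi(p^*)\le J^*\le\Psi_D(\mu)+\rho D^2/2. \tag{14}$$

The first-order condition says that $\Phi^*$ also minimizes $\int(\lambda^{*T}\Phi+\frac\rho2|\Phi|^2)\,d\mu$. Hence $\Phi^*=v_{\lambda^*}$ almost everywhere, and $\Gamma_\mu(\lambda^*)=J^*$.

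For arbitrary $\lambda$, compare the two minima defining $\Gamma$ with their values at $p^*$ and $\Phi^*(w)$. Strong convexity of the second problem gives

$$J^*-\Gamma_\mu(\lambda)\ge\frac\rho2\int|v_\lambda-\Phi^*|^2d\mu. \tag{15}$$

*The strategy.* Let $\mathcal L=\operatorname{conv}\nabla\Psi(\mathcal U)$, and let $A$ bound $|\Gamma|$ on $\mathcal L\times\mathcal W$. Choose a Lipschitz, $\eta$-periodic curve $\Lambda:\mathbb R\to\mathcal L$ whose image is $\eta/(2D)$-dense in $\mathcal L$. Start at $\xi=0$, and in each epoch use

$$u=v_{\Lambda(\xi)}(w),\qquad
\frac{d\xi}{d\tau}=\begin{cases}K(A+1-\xi),&0\le\tau<\eta,\\[2pt] K\big(\Gamma(\Lambda(\xi),w)-\xi\big),&\eta\le\tau<1.\end{cases} \tag{16}$$

The interval $[-A-1,A+1]$ is invariant. Take $K\ge(2A+2)/\eta$ so large that $\xi\ge A$ at $\tau=\eta$ in every epoch. None of these choices depends on $\mu$.

*Averaging.* Fix a regular demand. In normalized time, the trajectories in the different epochs are uniformly bounded and uniformly Lipschitz. Every sequence of epochs thus has a subsequence along which they converge uniformly, say to $x(\tau)$. By (E2) and uniform continuity,

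$$x'=K\big(\Gamma_\mu(\Lambda(x))-x\big)\quad\text{on }[\eta,1],$$

and the average flows of these epochs converge to $\int_0^1\!\int v_{\Lambda(x(\tau))}\,d\mu\,d\tau$.

By periodicity and density, some $x^*\in[J^*-2\eta,J^*-\eta]$ satisfies

$$\Gamma_\mu(\Lambda(x^*))\ge J^*-\eta\ge x^*.$$

The averaged vector field is therefore nonnegative at $x^*$. Since $x(\eta)\ge A\ge J^*$, it follows that $x\ge x^*$ on $[\eta,1]$. Consequently

$$\int_\eta^1\big(J^*-\Gamma_\mu(\Lambda(x))\big)d\tau=\int_\eta^1(J^*-x)\,d\tau+\frac{x(\eta)-x(1)}K\le3\eta.$$

By (15) and the Cauchy–Schwarz inequality, every limit point of the epoch averages lies within $2D\eta+\sqrt{6\eta/\rho}$ of $p^*$. Now (14) and (E1) give (2) with error $O(\rho+\eta+\sqrt{\eta/\rho})$. Choose first $\rho$ and then $\eta$ sufficiently small. ∎

**Remark 3:** For the costs of Theorem 2 with $r\ge2$, every sufficiently accurate version of (16) must exceed the min-max cost on some irregular demand. One might try to repair it with a supervisor that falls back on $\Phi_0$. By Theorem 2, no such repair within Definition 1 can preserve that accuracy unless it adds at least $r-1$ states.

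## VI. FINITE-STATE STRATEGIES

The lower bound does not depend on continuity alone. In this section, demands and flows are constant on the intervals $[t,t+1)$, $t\in\mathbb N$, and Definition 2 refers to such demands. A *finite-state strategy* has the form

$$s_{t+1}=f_t(s_t,w_t),\qquad u_t=g_t(s_t,w_t)\in F(w_t),\qquad s_t\in\{1,\dots,S(t)\}.$$

The initial state is fixed, $S$ is nondecreasing, and the deterministic maps $f_t,g_t$ are arbitrary.

We use the following form of Wang's theorem [8, Theorem 1.4]. For each $r\ge1$ there is $b>0$ with this property. Suppose that a deterministic, time-varying machine reads words of length $L\ge3(r+1)$ over $r+1$ letters, and that its final state determines every letter count within $L/(3r)$. Then it has at least $bL^r$ states at some step.

**Theorem 5:** Let $\nu=\min(r,d)\ge1$.

1. For every cost of rank at most $r$ and every function $h(t)\to\infty$, some doubly optimal finite-state strategy has $S(t)\le h(t)t^\nu$ for all large $t$.
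2. Under Assumption 1, there are a cost of rank at most $r$ and a $\gamma>0$ such that every doubly $\gamma$-optimal finite-state strategy has $\liminf S(t)/t^\nu>0$.

*Proof of 1):* Divide $[2^k,2^{k+1})$ into $q=q_k$ equal blocks. Here $q_k\le2^k$ is a nondecreasing sequence of powers of two tending to infinity.

At the start $t$ of a block, the strategy holds an estimate $x$ of $\int_0^tPu$. Throughout the block, it plays a rule $\Phi_i$ that minimizes the price $c+P^T\nabla\psi(x/t)$. The index $i$ is determined by $x$ and the clock.

The set $P\Phi_i(\mathcal W)$ has affine dimension at most $\nu$. Express $Pu_t$ in fixed affine coordinates on it, round these to multiples of $1/q$, and accumulate them. At any given time, the accumulator takes $O(2^{k\nu})$ values. At the end of the block, add the reconstructed sum to $x$, round $x$ to a grid of mesh $2^k/q^2$, and clear the accumulator.

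Each block contributes an error $O(2^k/q^2)$. The total error is therefore $O(\sum_{j\le k}2^j/q_j)=o(2^k)$. Blocks have length $o(t)$, so the price in use is $\nabla\Psi(\bar u(t))+o(1)$, and Lemma 2 applies.

The estimate $x$ takes $O(q_k^{2r})$ values. Hence $S(t)=O(q_k^{2r}t^\nu)$, and it suffices to let $q_k$ grow slowly enough.

*Proof of 2):* Replacing $r$ by $\nu$, assume $r\le d$, and take the data constructed in Theorem 2. The proof of Lemma 3 applies unchanged to finite-state strategies. Put $M=\lceil1/\min_i\mu_i\rceil$. It suffices to construct a $1/(6rM)$-chain whenever $S(T_j)/T_j^r\to0$ along some sequence $T_j\to\infty$.

Choose a positive nonincreasing function $\eta(t)\to0$, decreasing so slowly that

$$t\eta(t)\to\infty,\qquad S(T_j)=o\big((\eta(T_j)T_j)^r\big).$$

Put $t_0=0$, $t_1=1$ and $t_{k+1}=t_k+ML$, where $L=\lceil\eta(t_k)t_k\rceil$.

For large $j$, consider a block contained in $[T_j/2,T_j]$. The strategy has fewer than $bL^r$ states throughout it. By Wang's theorem, two words of length $L$ over $\{a_0,\dots,a_r\}$ lead from the state at $t_k$ to a common state, although their count vectors satisfy $|n^+-n^-|>2L/(3r)$. Otherwise the midpoints of the possible counts at each final state would approximate every count within $L/(3r)$.

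The vector $ML\mu-(n^++n^-)/2$ is nonnegative, and its entries sum to $(M-1)L$. Round it to an integer vector with the same sum, and append to both words a common suffix with these counts. The resulting pieces end in the same state. Their frequencies are $\mu\pm\Delta_k+O(1/L)$, where

$$\Delta_k=\frac{n^+-n^-}{2ML},\qquad |\Delta_k|\ge\frac1{3rM}.$$

In every other block, let $w_k^+=w_k^-$ have frequencies $\mu+O(1/L_k)$, and put $\Delta_k=0$. The blocks contained in $[T_j/2,T_j]$ have total length $T_j/2-o(T_j)$. This gives the required chain. ∎

## VII. CONCLUSIONS

In a bufferless network, the min-max guarantee needs no state, and the deterministic guarantee can be approached with one. The memory of the average flow becomes indispensable when both are required. Under Assumption 1, the least order that serves all costs of rank at most $r$, at every positive tolerance, lies between $\min(r,d)$ and $\min(r,d+1)$. It is exactly $r$ for $r\le d$, and the worst-case exponent for finite-state strategies is exactly $\min(r,d)$.

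We have not decided between $d$ and $d+1$ when $r>d$, nor whether Theorems 3 and 4 hold with zero tolerance. Those two constructions use fine search curves and high gains, and we make no claim about their speed of convergence. Randomized strategies and networks with buffers, whose levels can themselves store information, are not covered.
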